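# MATRIX REPRESENTATIONS OF THE YANG–JEYAKUMAR SECOND-ORDER DERIVATIVE AND THEIR LOSS OF SYMMETRY FOR $C^1$-DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jeyakumar and Wang remarked that the second-order directional derivative of Yang and Jeyakumar did not seem to be representable by a set of matrices. We show that for $C^1$-functions on $\mathbb R^n$, $n\ge2$, it is representable whenever it is finite. For $C^{1,1}$-functions the matrices can be taken symmetric. For $C^1$-functions they can be chosen so that each agrees with a symmetric one among them in some direction from a fixed closed nowhere dense set. Our main construction shows that nothing more is true. Under a nondegeneracy condition every such set of matrices occurs, for a gradient with any prescribed concave modulus of continuity weaker than Lipschitz. We also show that, for piecewise smooth gradients, our representing set is the smallest convex approximate Hessian obtainable from a rule that obeys the sum formula and stays inside the generalized Hessian.

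## 1. Introduction

Jeyakumar and Wang [8], building on [7], expressed second-order optimality conditions for $C^1$-programs by means of approximate Hessians. These are compact sets of matrices. Unlike the generalized Hessian of Hiriart-Urruty, Strodiot and Nguyen [5], they need not consist of symmetric matrices. The paper [8] ends by remarking that the directional derivative used in Yang's optimality conditions [13] seems to admit no matrix representation. That derivative, introduced for $C^{1,1}$-functions in [14], is

$$f^{\diamond\diamond}(a;u,v)=\sup_{x\in\mathbb R^n}\limsup_{s\downarrow0}\frac{\langle\nabla f(a+sx+su)-\nabla f(a+sx),v\rangle}{s}.\tag{1.1}$$

The formula makes sense for every $C^1$-function. We show that, whenever it is finite,

$$f^{\diamond\diamond}(a;u,v)=\max_{M\in\mathcal M}\langle Mu,v\rangle$$

for a compact set $\mathcal M$. Thus the framework of [8] does include this derivative. The harder question is which sets $\mathcal M$ occur, that is, what remains of Schwarz's theorem on mixed derivatives.

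We prove that $\mathcal M$ can be chosen with the following property. There is a closed nowhere dense set $Z$ of unit vectors such that each $M\in\mathcal M$ satisfies $Mz=Sz$ for some $z\in Z$ and some symmetric $S\in\mathcal M$. Our main result, Theorem 4.1, is the converse under a nondegeneracy condition. The condition cannot be omitted, and without it we describe the possible derivatives only up to limits. For instance, let $J$ be the rotation of the plane through a right angle and let $\epsilon\ge0$. Then

$$\max\{\langle Ju,v\rangle,0\}+\epsilon|u||v|$$

is the derivative (1.1) of a $C^1$-function exactly when $\epsilon>1/2$. It is never that of a $C^{1,1}$-function.

The representation extends a familiar fact about the Michel–Penot subdifferential [9]: for a directionally differentiable Lipschitz function, it is the Clarke subdifferential at the origin of the directional derivative. The closest realization theorem known to us is that of Bartl and Fabian [2] for Clarke Jacobians, where no question of symmetry arises. Our construction uses the fact that a pointwise limit of derivatives need not be the derivative of the limit, which Darji [4] studied in one variable. It also uses the flattening of Lipschitz functions on purely unrectifiable sets, as in [1, 3]. Sum formulas and axiomatic minimality have been studied for first-order subdifferentials (see [6, 12]). We know of no published counterpart of our lower bound for Hessians.

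Section 2 gives the representation and the necessary symmetry condition. Section 3 constructs the Lipschitz maps on which the converse rests. Section 4 proves the converse and gives examples. Section 5 bounds how far the optimality conditions of [8] can be sharpened by a systematic choice of approximate Hessians.

## 2. Matrix representations and partial symmetry

Throughout, $n\ge2$, $\mathbb S$ is the unit sphere of $\mathbb R^n$, and matrices carry the operator norm. We write $[S,M]$ for a segment of matrices and $\mathcal B$ for the set of symmetric matrices of norm at most $1$. Multiples of reflections show that $\mathcal Bu=\{w:|w|\le|u|\}$.

A compact set $\mathcal M$ of matrices is an *approximate Hessian* of a $C^1$-function $f$ at $a$ if

$$\limsup_{s\downarrow0}\frac{\langle\nabla f(a+su)-\nabla f(a),v\rangle}{s}\le\max_{M\in\mathcal M}\langle Mu,v\rangle\qquad\forall u,v.\tag{2.1}$$

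Our matrices are the transposes of those in [8]. If $f$ is $C^{1,1}$, its *generalized Hessian* $\partial_H^2f(a)$ is the convex hull of the cluster values of $\nabla^2f(x)$ as $x\to a$ through points of twice differentiability.

We say that a nonempty compact set $\mathcal M$ *represents* a function $p$ if $p(u,v)=\max_{M\in\mathcal M}\langle Mu,v\rangle$ for all $u,v$. Every representing set lies in the compact convex set

$$K(p)=\{M:\langle Mu,v\rangle\le p(u,v)\ \ \forall u,v\}.$$

Put $G_s(x)=(\nabla f(a+sx)-\nabla f(a))/s$. A *blow-up* of $\nabla f$ at $a$ is a pointwise limit on $\mathbb R^n$ of a sequence $G_{s_k}$ with $s_k\downarrow0$.

LEMMA 2.1. *Let $f$ be $C^1$ and let $p=f^{\diamond\diamond}(a;\cdot,\cdot)$ be finite. Then every sequence $s_k\downarrow0$ has a subsequence along which $G_{s_k}$ converges pointwise. Every blow-up is Lipschitz, and*

$$p(u,v)=\sup\{\langle G(x+u)-G(x),v\rangle: x\in\mathbb R^n,\ G\text{ a blow-up}\}.\tag{2.2}$$

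PROOF. By (1.1), $p$ is positively homogeneous and subadditive in each variable. Hence $p(u,v)\le C|u||v|$ for some $C$, and

$$\limsup_{s\downarrow0}|G_s(x)-G_s(y)|\le C|x-y|\qquad\forall x,y.$$

Since $G_s(0)=0$, a diagonal argument gives a subsequence converging on a countable dense set. By the displayed inequality it converges everywhere, to a $C$-Lipschitz map. Applying this to sequences that realize the upper limits in (1.1) gives (2.2). ∎

DEFINITION 2.1. Under the hypotheses of Lemma 2.1, $\partial_\diamond^2f(a)$ is the smallest closed convex set which, for every blow-up $G$, contains the Jacobian $DG(x)$ for almost every $x$.

THEOREM 2.1. *Let $f$ and $g$ be $C^1$-functions whose derivatives (1.1) at $a$ are finite.*

(i) *The set $\partial_\diamond^2f(a)$ represents $f^{\diamond\diamond}(a;\cdot,\cdot)$ and is an approximate Hessian of $f$ at $a$.*

(ii) $\partial_\diamond^2(f+g)(a)\subset\partial_\diamond^2f(a)+\partial_\diamond^2g(a)$.

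(iii) *If $f$ is $C^{1,1}$, then $\partial_\diamond^2f(a)\subset\partial_H^2f(a)$. In particular its members are symmetric.*

PROOF. Let $p=f^{\diamond\diamond}(a;\cdot,\cdot)$. By (2.2), $DG(x)\in K(p)$ wherever it exists, so $\partial_\diamond^2f(a)\subset K(p)$. Conversely, integration along segments gives

$$\langle G(x+u)-G(x),v\rangle\le\max_{M\in\partial_\diamond^2f(a)}\langle Mu,v\rangle$$

for almost every $x$, and hence for every $x$. This proves the representation. Taking $x=0$ in (1.1) gives (2.1).

By Lemma 2.1, each blow-up of $\nabla(f+g)$ is the sum of a blow-up of $\nabla f$ and one of $\nabla g$. This gives (ii).

For (iii), the matrices $DG_{s_k}(x)=\nabla^2f(a+s_kx)$ eventually lie, for almost every $x$ in a given ball, in any given closed convex neighbourhood of $\partial_H^2f(a)$. They converge weak-star to $DG$ on that ball. ∎

DEFINITION 2.2. A nonempty compact set $\mathcal M$ of matrices is **partially symmetric** if there is a closed nowhere dense set $Z\subset\mathbb S$ such that

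$$(\forall M\in\mathcal M)\ (\exists z\in Z)\ (\exists S=S^T\in\mathcal M)\qquad Mz=Sz.\tag{2.3}$$

THEOREM 2.2. *If $f$ is $C^1$ and $p=f^{\diamond\diamond}(a;\cdot,\cdot)$ is finite, then $p$ is represented by a partially symmetric set.*

PROOF. The closed sets

$$E_k=\{z\in\mathbb S:|\nabla f(a+tz)-\nabla f(a)|\le kt\ \text{ for }0\le t\le1\}$$

cover $\mathbb S$. By Baire's theorem the union of their relative interiors is dense in $\mathbb S$. Let $U$ be the open cone over this union. Let $Z$ be $\mathbb S\setminus U$, or a single point if this set is empty. Let $K_0$ be the set of symmetric members of $K(p)$.

Each point of $U$ has a neighbourhood on which the maps $G_s$ are uniformly bounded for small $s$. These maps are gradients. By dominated convergence, every blow-up $G$ has zero distributional curl on $U$. Thus

$$DG(x)\in K_0\quad\text{for almost every }x\in U.\tag{2.4}$$

Since $K_0$ is compact and convex, integration along rays shows that, for almost every $z\in U\cap\mathbb S$,

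$$G(t'z)-G(tz)\in(t'-t)K_0z\qquad(0<t<t').$$

By density and continuity this holds for every $z\in\mathbb S$. Hence $DG(x)x\in K_0x$ at every point $x\ne0$ where $G$ is differentiable.

The compact set

$$\mathcal M=\{M\in K(p):Mz\in K_0z\text{ for some }z\in Z\}$$

contains $K_0$ and is partially symmetric. It contains $DG(x)$ for almost every $x$, both inside and outside $U$. As in Theorem 2.1, it represents $p$. ∎

## 3. Staircase maps with almost scalar derivatives

DEFINITION 3.1. A continuous map $h$ on an open subset of $\mathbb R^d$ is a **staircase map** if it is the uniform limit of smooth maps $h_j$ such that, at each point $y$, $Dh_j(y)=0$ for all sufficiently large $j$.

We need a staircase map that is close to the identity on the unit ball and whose derivative stays close to the segment $[0,I]$. Applying a one-dimensional staircase to each coordinate does not suffice, since that produces derivatives such as $\operatorname{diag}(1,0,\dots,0)$.

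LEMMA 3.1. *Let $T\subset\mathbb R^d$ be compact and totally disconnected. Let $h$ be continuous on $\mathbb R^d$ and a staircase map on $\mathbb R^d\setminus T$. Then $h$ is a staircase map on $\mathbb R^d$. The $j$th approximation need only be changed within distance $1/j$ of $T$.*

PROOF. Cover $T$ by finitely many disjoint open sets of diameter less than $1/j$, each meeting $T$. On each of them let $c_j$ be constant, equal to a value of $h$ on that set. Let $\chi_j:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ near $T$, and supported in their union. If $h_j$ are the given approximations, then the maps $\chi_jc_j+(1-\chi_j)h_j$ have the required properties. ∎

A closed set $\Sigma$ is *purely unrectifiable* if every Lipschitz curve $\gamma$ has $\gamma'=0$ almost everywhere on $\gamma^{-1}(\Sigma)$. We write $B_R$ for the closed ball of radius $R$ about $0$ in $\mathbb R^d$.

LEMMA 3.2. *For all $R,\delta>0$ there is a compact purely unrectifiable set $\Sigma\subset B_R$ such that every connected subset of $B_R\setminus\Sigma$ has diameter at most $\delta$.*

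PROOF. Let $i(k)$ take each of the values $1,\dots,d$ infinitely often, and put

$$w(y)=\sum_{k\ge1}2^{-k^2}\operatorname{dist}(4^{k^2}y_{i(k)},\mathbb Z),\qquad \Sigma^*=\bigcup_{l=1}^d\{y:y_l+w(y)\in\mathbb Z\}.$$

Since $0\le w\le1$, each coordinate varies by at most $2$ on a connected set that misses $\Sigma^*$. It suffices to show that $\Sigma^*$ is purely unrectifiable, since we can then rescale it and intersect with $B_R$.

Let $\gamma$ be a Lipschitz curve, fix $l$ and $c$, and let $A=\{t:\gamma_l(t)+w(\gamma(t))=c\}$. Then $w\circ\gamma$ is Lipschitz on $A$. Suppose that $t\in A$ is a density point at which $\gamma$ is differentiable and $\gamma_i'(t)\ne0$ for some $i$.

For $k$ with $i(k)=i$, choose $\sigma_k\in[-1,1]$ such that adding $\sigma_k$ to $4^{k^2}\gamma_i(t)$ changes its distance to $\mathbb Z$ by at least $1/4$. By density there are $t_k\in A$ with

$$t_k=t+\big(\sigma_k/\gamma_i'(t)+o(1)\big)4^{-k^2}.$$

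Between $t$ and $t_k$, the $k$th term of $w\circ\gamma$ changes by at least $(1/4-o(1))2^{-k^2}$. The earlier terms change by $O(2^{(k-1)^2}4^{-k^2})$ and the later ones by $O(2^{-(k+1)^2})$. Both amounts are $o(2^{-k^2})$. This contradicts the Lipschitz bound $O(4^{-k^2})$ for the total change. Hence $\gamma'=0$ almost everywhere on $A$. ∎

The next lemma is a version of the flattening results in [1, 3]. We include its proof.

LEMMA 3.3. *Let $\Sigma\subset\mathbb R^d$ be compact and purely unrectifiable, and let $F$ be a smooth map with compact support. There are smooth maps $F_j\to F$ uniformly, with uniformly bounded derivatives, such that $DF_j\to0$ on $\Sigma$ and $F_j=F$ outside the $1/j$-neighbourhood of $\Sigma$.*

PROOF. We may assume that $F$ is scalar and $1$-Lipschitz. Fix $\eta\in(0,1]$, put $\kappa_k=\min\{1,k\operatorname{dist}(\cdot,\Sigma)\}$, and define

$$u_k(y)=\inf_\gamma\Big\{F(\gamma(0))+\int_\gamma(\eta+\kappa_k)\,ds\Big\},$$

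where $\gamma:[0,1]\to\mathbb R^d$ ranges over Lipschitz curves ending at $y$. Then $u_k\le u_{k+1}\le F$, and $u_k$ is Lipschitz with $|\nabla u_k|\le\eta+\kappa_k$ almost everywhere.

Curves within $1/k$ of the infimum have length at most $(2\|F\|_\infty+1)/\eta$. Parametrized with constant speed, they have a subsequence converging uniformly to a Lipschitz curve $\gamma$. Lower semicontinuity of weighted length gives, for each $l$,

$$\lim_ku_k(y)\ge F(\gamma(0))+\int_\gamma\kappa_l\,ds.$$

As $l\to\infty$, the integral tends to the length of $\gamma$, because $\Sigma$ is purely unrectifiable. Thus $\lim_ku_k(y)\ge F(y)$, and so $u_k\to F$ locally uniformly.

Let $\tilde u_k$ be a mollification of $u_k$ at radius $\eta/k$. Then $|\nabla\tilde u_k|\le2$ everywhere and $|\nabla\tilde u_k|\le2\eta$ on $\Sigma$. Take $\eta=1/j$, and let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ near $\Sigma$ and supported in its $1/j$-neighbourhood. For sufficiently large $k$, the function $F_j=F+\chi(\tilde u_k-F)$ satisfies $|F_j-F|\le1/j$ and $|\nabla F_j|\le3$ everywhere, and $|\nabla F_j|\le2/j$ on $\Sigma$. ∎

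PROPOSITION 3.1. *For $d\ge1$ and $\epsilon>0$ there is a Lipschitz staircase map $H:\mathbb R^d\to\mathbb R^d$, whose approximations have a common compact support, such that*

$$\operatorname{dist}(DH,[0,I])\le\epsilon\ \text{ almost everywhere},\qquad |H(y)-y|\le\epsilon\ \text{ on }B_1.$$

PROOF. We may assume $\epsilon<1/4$. It suffices to obtain both bounds with $C\epsilon$ in place of $\epsilon$, where $C$ denotes constants depending only on $d$.

*Step 1: making the derivative small off a totally disconnected set.* Let $F^0(y)=\chi(\log|y|)y$, where $\chi:\mathbb R\to[0,1]$ is smooth, equals $1$ on $(-\infty,0]$, vanishes for large arguments, and has $|\chi'|<\epsilon$. Let $B_R$ contain the support of $F^0$, and put $Y_0=\{|y|\ge R\}$. Take $\Sigma_k$ from Lemma 3.2 with $\delta=1/k$.

We construct smooth maps $F^k$ supported in $B_{R+1}$, and increasing closed sets $Y_k$, such that

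$$\operatorname{dist}(DF^k,[0,I])<\epsilon\ \text{ everywhere},\qquad\|DF^k\|<\epsilon\ \text{ on }Y_k.\tag{3.1}$$

For $k\ge1$ we also require $\Sigma_k\subset\operatorname{int}Y_k$ and $\|F^k-F^{k-1}\|_\infty\le2^{-k}\epsilon$.

Condition (3.1) holds for $k=0$. Suppose that it holds for $k-1$. By compactness it then holds with some $\epsilon'<\epsilon$ in place of $\epsilon$. Apply Lemma 3.3 to $F^{k-1}$ and $\Sigma_k$ to obtain maps $F_j$. Consider the pairs of functions

$$\big(\operatorname{dist}(DF_j,[0,I])-\epsilon'\big)_+\ \text{ on }B_{R+1},\qquad\big(\|DF_j\|-\epsilon'\big)_+\ \text{ on }(Y_{k-1}\cup\Sigma_k)\cap B_{R+1}.$$

They are continuous and uniformly bounded, and they tend to zero pointwise. They therefore tend to zero weakly in the product of the two spaces of continuous functions.

By Mazur's lemma, every tail of this sequence has convex combinations that are arbitrarily small in the uniform norm. Both expressions are convex in $DF_j$. Hence a corresponding convex combination $F^k$ of the $F_j$ is within $2^{-k}\epsilon$ of $F^{k-1}$ and satisfies (3.1) with $Y_{k-1}\cup\Sigma_k$ in place of $Y_k$. Adding a small closed neighbourhood of $\Sigma_k$ to $Y_{k-1}$ gives $Y_k$.

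The uniform limit $F$ of the $F^k$ is Lipschitz, and $|F(y)-y|\le\epsilon$ on $B_1$. By weak-star convergence of the derivatives,

$$\operatorname{dist}(DF,[0,I])\le\epsilon\ \text{ a.e.},\qquad\|DF\|\le\epsilon\ \text{ a.e. on }W:=\bigcup_k\operatorname{int}Y_k.$$

The set $T=\mathbb R^d\setminus W$ lies in $B_R$ and misses every $\Sigma_k$. So it is compact and totally disconnected. It meets $B_1$, since $F$ is not $\epsilon$-Lipschitz there.

*Step 2: replacing $F$ by a staircase map on $W$.* By integrating multiples of indicators of Cantor sets of positive measure, fix a Lipschitz function $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$, is supported in $(-\frac9{16},\frac9{16})$, and is locally constant off a compact nowhere dense set. By Lemma 3.1 it is a staircase map, with approximations $\psi_j$ supported in the same interval.

Take a Whitney decomposition of $W$ [11, Chapter VI] into cubes with centres $c_\alpha$ and sides $r_\alpha$. The cubes enlarged by the factor $9/8$ lie in $W$, are locally finite there, and have overlap at most $C$. On each enlarged cube, $\operatorname{dist}(\cdot,T)$ is comparable to $r_\alpha$. Define

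$$\varphi_\alpha(y)=\prod_{i=1}^d\psi\Big(\frac{y_i-c_{\alpha,i}}{r_\alpha}\Big),\qquad H=\frac{\sum_\alpha\varphi_\alpha F(c_\alpha)}{\sum_\alpha\varphi_\alpha}\ \text{ on }W,\qquad H=F\ \text{ on }T.$$

The denominator is at least $1$. On the support of $\varphi_\alpha$ we have $|F-F(c_\alpha)|\le C\epsilon r_\alpha$ and $|\nabla\varphi_\alpha|\le C/r_\alpha$. Therefore

$$|H-F|\le C\epsilon\operatorname{dist}(\cdot,T),\qquad\|DH\|\le C\epsilon\ \text{ a.e. on }W.$$

It follows that $H-F$ is Lipschitz on $\mathbb R^d$. Since it vanishes on $T$, we have $DH=DF$ almost everywhere on $T$. As $\operatorname{dist}(\cdot,T)\le2$ on $B_1$, both required bounds follow.

Finally, replace $\psi$ by $\psi_j$ in the formula for $H$. For large $j$ this gives smooth maps on $W$ that vanish outside a common ball. They converge uniformly to $H$ by bounded overlap. At each point their derivatives eventually vanish, by local finiteness. Lemma 3.1 completes the proof. ∎

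## 4. Functions with a prescribed second-order derivative

Let $\mathcal H$ be the space of functions on $\mathbb R^n$ that are positively homogeneous of degree $2$ and smooth off the origin. We first use staircase maps to construct pointwise limits of gradients whose Jacobians need not be symmetric.

LEMMA 4.1. *Let $S$ be symmetric, let $Mz=Sz$ with $z\in\mathbb S$, and let $\eta>0$. There is $\delta>0$ with the following property. For every nonempty open set $V\subset\mathbb S$ within distance $\delta$ of $z$, there are a Lipschitz map $G$ and functions $g_j\in\mathcal H$ such that:*

(a) $\operatorname{dist}(DG,[S,M])\le\eta$ *almost everywhere;*

(b) $\sup_x\langle G(x+u)-G(x),v\rangle\ge\langle Mu,v\rangle-\eta|u||v|$ *for all $u,v$;*

(c) $\nabla g_j(x)\to G(x)$ *for every $x$, and $\nabla g_j(x)=G(x)=Sx$ outside the cone over $V$.*

PROOF. Put $N=M-S$ and $d=n-1$. Choose $\delta,\epsilon>0$ with $\|N\|(\delta+d\epsilon)<\eta/2$. Take $H$ and its approximations $H_j$ from Proposition 3.1.

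Fix $w\in V$. Identify $w^\perp$ with $\mathbb R^d$ through an orthonormal basis $e_1,\dots,e_d$, and let $P$ be the orthogonal projection onto $w^\perp$. Since $Nz=0$,

$$\|NP-N\|=|Nw|\le\|N\|\delta.\tag{4.1}$$

Choose symmetric matrices $Q_i$ with $Q_iw=Ne_i$. For $\rho>0$ and $\langle x,w\rangle>0$, put $y(x)=Px/(\rho\langle x,w\rangle)$. Define

$$G(x)=Sx+\rho\sum_{i=1}^dH^i(y(x))\,Q_ix,\qquad g_j(x)=\tfrac12\langle Sx,x\rangle+\frac\rho2\sum_{i=1}^dH_j^i(y(x))\langle Q_ix,x\rangle.$$

Superscripts denote components, and the sums are zero when $\langle x,w\rangle\le0$. For small $\rho$ the sums are supported in the cone over a fixed compact subset of $V$. The map $G$ is Lipschitz and positively homogeneous. At each $x$, the terms of $\nabla g_j(x)$ that contain $DH_j$ eventually vanish. This proves (c).

On the support of the sums, $x/\langle x,w\rangle=w+O(\rho)$. Differentiation gives

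$$DG(x)=S+N\,DH(y(x))\,P+O(\rho)\tag{4.2}$$

almost everywhere in the half-space, uniformly in $x$. Choose $\rho$ so that the last term has norm at most $\eta/2$. Then (4.1) and (4.2) give (a).

By the divergence theorem, the mean of $DH$ over $B_1$ is within $d\epsilon$ of $I$. Averaging (4.2) over $y\in B_1$ shows that, given $u$ and $v$, some point $x_0$ satisfies

$$\langle DG(x_0)u,v\rangle\ge\langle Mu,v\rangle-\eta|u||v|.$$

By homogeneity, $G(x_0/t+u)-G(x_0/t)\to DG(x_0)u$ as $t\downarrow0$. This proves (b). ∎

A *weak modulus* is a continuous increasing concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\downarrow0$. We say that $f$ is $C^{1,\omega}$ if $|\nabla f(x)-\nabla f(y)|\le C\omega(|x-y|)$ for some $C$.

LEMMA 4.2. *Let $g_1,g_2,\ldots\in\mathcal H$ and let $\omega$ be a weak modulus. There is a $C^{1,\omega}$-function $f$, smooth off the origin, such that*

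$$f^{\diamond\diamond}(0;u,v)=\sup_x\limsup_{k\to\infty}\langle\nabla g_k(x+u)-\nabla g_k(x),v\rangle.\tag{4.3}$$

*If the Hessians of the $g_k$ are uniformly bounded, then $f$ can be taken $C^{1,1}$.*

PROOF. Put $g_0=0$. Let $A_k\ge1$ bound $g_k$, $g_{k+1}$ and their first two derivatives on $\mathbb S$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$. For numbers $t_k$ with $t_{k+1}-t_k\ge(k+1)A_k$, set

$$\theta_k(t)=\zeta\Big(\frac{t-t_k}{t_{k+1}-t_k}\Big).$$

Writing $t=-\log|x|$, define

$$f(x)=(1-\theta_k(t))g_k(x)+\theta_k(t)g_{k+1}(x)\qquad(t_k\le t\le t_{k+1}).\tag{4.4}$$

Put $f(x)=0$ if $t\le t_0$ or $x=0$.

On the $k$th shell, $|f(x)|/|x|^2$, $|\nabla f(x)|/|x|$ and $\|\nabla^2f(x)\|$ are at most $CA_k$, where $C$ is independent of $k$ and of the numbers $t_l$. In particular, $f$ is $C^{1,1}$ if the $A_k$ are bounded.

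Choose the $t_k$ so large that $CA_k\le\omega(r)/r$ for $r\le e^{-t_k}$. Then $f$ is $C^1$, with

$$|\nabla f(x)|\le\omega(|x|),\qquad\|\nabla^2f(x)\|\le\omega(|x|)/|x|.$$

Let $|y|\le|x|$. If $|x-y|\ge|x|/2$, the first bound gives $|\nabla f(x)-\nabla f(y)|\le4\omega(|x-y|)$. Otherwise the segment from $x$ to $y$ stays at distance at least $|x-y|$ from $0$. The second bound then gives the same estimate, since $\omega(r)/r$ is nonincreasing.

Formula (4.4) remains valid for $t_k-k/3\le t\le t_{k+1}+k/3$, and $A_k|\theta_k'|=O(1/k)$. So for fixed $x$ and $-\log s\in[t_k,t_{k+1}]$,

$$\nabla f(sx)/s=(1-\theta)\nabla g_k(x)+\theta\nabla g_{k+1}(x)+O(1/k),\qquad\theta=\theta_k(-\log s).$$

The weight $\theta$ is independent of $x$ and vanishes at $s=e^{-t_k}$. This proves (4.3). ∎

DEFINITION 4.1. A function $p:\mathbb R^n\times\mathbb R^n\to\mathbb R$ is **nondegenerate** if there are a symmetric matrix $S_0$ and $c>0$ such that $p(u,v)\ge\langle S_0u,v\rangle+c|u||v|$ for all $u,v$.

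THEOREM 4.1. *Let $p:\mathbb R^n\times\mathbb R^n\to\mathbb R$.*

(i) *There is a $C^{1,1}$-function $f$ with $p=f^{\diamond\diamond}(0;\cdot,\cdot)$ if and only if $p$ is represented by a compact set of symmetric matrices.*

(ii) *If $p$ is nondegenerate, the following are equivalent.*

- (a) *$p=f^{\diamond\diamond}(0;\cdot,\cdot)$ for some $C^1$-function $f$.*
- (b) *$p$ is represented by a partially symmetric set.*
- (c) *For every weak modulus $\omega$, $p=f^{\diamond\diamond}(0;\cdot,\cdot)$ for some $C^{1,\omega}$-function $f$ that is smooth off the origin.*

PROOF. Necessity in (i) follows from Theorem 2.1. For sufficiency, apply Lemma 4.2 to $g_k(x)=\frac12\langle S_kx,x\rangle$, where the $S_k$ lie in the representing set and cluster at each of its points.

In (ii), (c) implies (a), and (a) implies (b) by Theorem 2.2. Assume (b), with $\mathcal M$ and $Z$ as in (2.3). Subtracting $S_0$ from $\mathcal M$ preserves (2.3) and corresponds to subtracting a quadratic from $f$. We may therefore assume that $K(p)$ contains every matrix of norm at most $c$.

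Choose $M_i\in\mathcal M$ clustering at every point of $\mathcal M$, with associated $S_i$ and $z_i\in Z$. Put $\lambda_i=1-2^{-i}$ and $\eta_i=c2^{-i}$. Let $\delta_i$ be given by Lemma 4.1 for $\lambda_iS_i$, $\lambda_iM_i$, $z_i$ and $\eta_i$.

Inductively choose nonempty open sets $V_i\subset\mathbb S$ within distance $\delta_i$ of $z_i$, whose closures are disjoint from one another and from $Z$. This is possible because $z_i$ lies outside the finitely many earlier closures and $Z$ is nowhere dense. Lemma 4.1 supplies maps $G_i$ and functions $g_{i,j}$.

By convexity, $K(p)$ contains the closed $\eta_i$-neighbourhood of $[\lambda_iS_i,\lambda_iM_i]$. So $DG_i\in K(p)$ almost everywhere. Together with Lemma 4.1(b), this gives

$$\sup_i\sup_x\langle G_i(x+u)-G_i(x),v\rangle=p(u,v).\tag{4.5}$$

Enumerate the $g_{i,j}$ as a single sequence $g_k$, using each pair $(i,j)$ once. Fix $x$ and $u$. Since the $V_i$ are disjoint, for all but at most two indices $i$ we have $\nabla g_{i,j}=G_i$ at both $x$ and $x+u$, for every $j$. For the remaining indices we have convergence as $j\to\infty$. Hence

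$$\limsup_k\langle\nabla g_k(x+u)-\nabla g_k(x),v\rangle=\sup_i\langle G_i(x+u)-G_i(x),v\rangle.$$

Now (c) follows from Lemma 4.2 and (4.5). ∎

COROLLARY 4.1. *A function $p:\mathbb R^n\times\mathbb R^n\to\mathbb R$ is a pointwise limit of a sequence of finite derivatives (1.1) of $C^1$-functions if and only if it is represented by a compact set satisfying (2.3) with $Z=\mathbb S$.*

PROOF. The partially symmetric sets that represent the terms of a convergent sequence are uniformly bounded, as we see by evaluating at signed coordinate vectors. The Hausdorff limit of a subsequence represents $p$ and satisfies (2.3) with $Z=\mathbb S$.

Conversely, take a finite $\epsilon$-net in the representing set and adjoin the associated symmetric matrices, obtaining a finite set $\mathcal F$. Then $\mathcal F+\epsilon\mathcal B$ is partially symmetric and represents a nondegenerate function. Apply Theorem 4.1 and let $\epsilon\downarrow0$. ∎

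EXAMPLE 4.1. For a matrix $N$ and $\epsilon\ge0$, consider

$$p(u,v)=\max\{\langle Nu,v\rangle,0\}+\epsilon|u||v|.$$

If $N$ is singular, then $\{0,N\}+\epsilon\mathcal B$ is partially symmetric. So $p$ is the derivative of a $C^1$-function for every $\epsilon>0$. This covers every skew-symmetric $N$ in odd dimension. For $N=e_2e_1^T$ we get

$$f^{\diamond\diamond}(0;e_1,e_2)=1+\epsilon,\qquad f^{\diamond\diamond}(0;e_2,e_1)=\epsilon.$$

Now let $n=2$ and let $N=J$ be the rotation through a right angle. We claim that $p$ occurs exactly when $\epsilon>1/2$.

The function $p$ is represented by

$$\epsilon\mathcal B\ \cup\ \{J(I+\epsilon R):R\text{ an orthogonal reflection}\}.$$

Each matrix $M$ of the second kind has a unit vector $z$ with $|Mz|=|1-\epsilon|$. If $\epsilon>1/2$, this is less than $\epsilon$. A fixed, sufficiently fine finite set $Z\subset\mathbb S$ then contains some $z'$ with $Mz'\in\epsilon\mathcal Bz'$. So Theorem 4.1 applies.

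For the converse, put $q_M(x)=\langle Mx,Jx\rangle$ for $M\in K(p)$. If $x\perp y$, then $|\langle Mx,Jy\rangle|\le\epsilon|x||y|$. Polarization gives

$$|q_M(u)-q_M(z)|\le\epsilon|u+z||u-z|\le2\epsilon\qquad(u,z\in\mathbb S).\tag{4.6}$$

For symmetric $S\in K(p)$ we have $q_S(Jz)=-q_S(z)$, so $|q_S|\le\epsilon$ on $\mathbb S$. Since $p(u,Ju)=1+\epsilon$ for unit $u$, no set of symmetric matrices represents $p$.

Suppose that a partially symmetric set does. For each unit $u$ it contains some $M$ with $q_M(u)=1+\epsilon$, and $q_M(z)\le\epsilon$ for some $z\in Z$. Then (4.6) forces $\epsilon\ge1/2$. If $\epsilon=1/2$, it also forces $z\perp u$. As $u$ is arbitrary, $Z\cup(-Z)=\mathbb S$, which is impossible for a nowhere dense set $Z$.

EXAMPLE 4.2. Nondegeneracy cannot be omitted from Theorem 4.1(ii). In the plane, $p(u,v)=\max\{u_1v_2,0\}$ is represented by the partially symmetric set $\{0,e_2e_1^T\}$. If $p$ were a derivative (1.1), then by (2.2) every blow-up would have the form $G(x)=(0,\phi(x_1))$. The dense open cone $U$ in (2.4) meets every line $x_1=c$ with $c\ne0$. Hence $\phi'=0$ almost everywhere. Then (2.2) gives $p=0$, a contradiction.

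## 5. A lower bound for second-order optimality conditions

The conditions of [8, Theorems 3.1, 4.1 and 4.2] test the sign of the maximum or minimum of $\langle Mu,u\rangle$ over an approximate Hessian of the Lagrangian $L$. For the choice $\partial_\diamond^2L(x)$, these quantities are $L^{\diamond\diamond}(x;u,u)$ and $-L^{\diamond\diamond}(x;u,-u)$. Smaller approximate Hessians give sharper tests. We now ask whether they can be chosen so that the sum formula of Theorem 2.1(ii) still holds.

DEFINITION 5.1. Let $\mathcal V$ be a vector space of $C^{1,1}$-functions on $\mathbb R^n$ that contains the semialgebraic ones. A **sharpening rule** assigns to each $f\in\mathcal V$ a convex approximate Hessian $\mathcal K(f)$ at $0$ such that

$$\mathcal K(f)\subset\partial_H^2f(0),\qquad\mathcal K(f+g)\subset\mathcal K(f)+\mathcal K(g).$$

By Theorem 2.1, $f\mapsto\partial_\diamond^2f(0)$ is such a rule. Write $M_f(z)$ for the limit of $\nabla^2f(x)$, if it exists, as $x\to0$ and $x/|x|\to z$ through points of twice differentiability.

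THEOREM 5.1. *Let $\mathcal K$ be a sharpening rule and let $f\in\mathcal V$. Then $M_f(z)\in\mathcal K(f)$ whenever this limit exists. If it exists for almost every $z\in\mathbb S$, then*

$$\partial_\diamond^2f(0)\subset\mathcal K(f).$$

*This holds in particular if $\nabla f$ is a continuous selection of finitely many $C^1$-maps.*

PROOF. Fix $z\in\mathbb S$. For symmetric $A$, write $A\cdot M=\operatorname{tr}(AM)$ and $\sigma(f,A)=\max_{M\in\mathcal K(f)}A\cdot M$. Let $\mathcal E$ be the closed set of symmetric $A$ such that

$$\sigma(f,A)\ge A\cdot M_f(z)\quad\text{for every }f\in\mathcal V\text{ for which }M_f(z)\text{ exists}.$$

By separation, the first assertion follows if $\mathcal E$ contains every symmetric matrix.

If $M_f(z)$ exists, integration along nearby rays and the Lipschitz continuity of $\nabla f$ give $(\nabla f(tz)-\nabla f(0))/t\to M_f(z)z$. Hence $\pm zz^T\in\mathcal E$ by (2.1).

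Next let $h$ be semialgebraic, positively homogeneous of degree $2$ and $C^2$ off the origin, with $\nabla^2h(z)=0$. Suppose that both $A\cdot\nabla^2h$ and $A'\cdot\nabla^2h$ are negative on $\mathbb S\setminus\{z\}$. We claim that

$$A\in\mathcal E\ \Longrightarrow\ A'\in\mathcal E.\tag{5.1}$$

Indeed, for $k>0$ the set $\mathcal K(kh)$ contains a matrix $M$ with $A\cdot M\ge0$. This matrix lies in $k\operatorname{co}\nabla^2h(\mathbb S)$, so it is $0$. The two properties of the rule now give

$$0\le\sigma(kh,A')\le\sigma(f,A')+\limsup_{x\to0}A'\cdot\big(k\nabla^2h(x)-\nabla^2f(x)\big).$$

For large $k$, directions outside any fixed neighbourhood of $z$ do not contribute to the upper limit. Letting $k\to\infty$ gives $\sigma(f,A')\ge A'\cdot M_f(z)$, which proves (5.1).

The function $h_0(x)=(|x|-\langle x,z\rangle)^2$ is convex and has $\nabla^2h_0(z)=0$. On $\mathbb S$ it satisfies

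$$\langle\nabla^2h_0(x)z,z\rangle\ge2(1-\langle x,z\rangle)^2.$$

Applying (5.1) with $h=\mp h_0$ and $A=\pm zz^T$ gives $\pm I\in\mathcal E$.

Now fix a unit vector $\nu\perp z$. For rational $\gamma\in(0,1)$ put

$$h_1(x)=\tfrac12\langle\nu,x\rangle^2\,\big|\,x/|x|-z\,\big|^\gamma.$$

Since $|\langle\nu,x\rangle|\le|x-z|$ on $\mathbb S$, this function is $C^2$ off the origin, and

$$\nabla^2h_1(x)=|x-z|^\gamma\big(\nu\nu^T+O(\gamma)\big)\quad\text{uniformly on }\mathbb S.$$

If $\pm\langle A'\nu,\nu\rangle>0$, then (5.1) with $h=\mp h_1$, $A=\pm I$ and small $\gamma$ gives $A'\in\mathcal E$. Such matrices $A'$ are dense, so the first assertion is proved.

Suppose that $M_f$ exists almost everywhere. By bounded convergence, every blow-up satisfies $DG(x)=M_f(x/|x|)$ almost everywhere. This gives the inclusion.

Finally, let $F=\nabla f$ be a continuous selection of $C^1$-maps $F_i$. Then $F$ is directionally differentiable, and its Jacobian, where it exists, is that of an active piece (see [10]). Every piece active along a sequence approaching $0$ in the direction $z$ satisfies $DF_i(0)z=F'(0;z)$. For $z$ outside finitely many proper subspaces, this equation determines the matrix $DF_i(0)$. So $M_f(z)$ exists for all such $z$. ∎

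EXAMPLE 5.1. In polar coordinates on $\mathbb R^2$, let

$$f=-\tfrac12r^2+k^{-3/2}r^2\cos k\theta,$$

where $k$ is a large integer. This function is semialgebraic and $C^{1,1}$, and it has a strict maximum at $0$. Since $\nabla f(u)=-u+O(k^{-1/2})|u|$, the set $-I+\frac12\mathcal B$ is an approximate Hessian at $0$. With this choice, the necessary condition of [8] for a minimum fails in every nonzero direction.

With $\tau=(-\sin\theta,\cos\theta)^T$, we have

$$\nabla^2f=-I-k^{1/2}\cos(k\theta)\,\tau\tau^T+O(k^{-1/2}).$$

The factor $\cos k\theta$ takes both values $\pm1$ within $O(1/k)$ of every angle. Hence, uniformly over symmetric $A$ of norm $1$,

$$\max_{\mathbb S}A\cdot\nabla^2f\ge(1-o(1))k^{1/2}.$$

For large $k$, the set $\partial_H^2f(0)$ therefore contains both $-I+\frac12\mathcal B$ and $I$. By Theorem 5.1, every sharpening rule has $\mathcal K(f)=\partial_H^2f(0)$. Thus this strict maximizer passes the necessary condition for a minimum under every sharpening rule.

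An approximate Hessian chosen for one particular function can thus be much sharper than $\partial_\diamond^2f$, even when it must lie inside the generalized Hessian. For functions with piecewise smooth gradients, Theorem 5.1 shows that no sharpening rule retains such a gain.
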